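\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Mart}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uh}{\hat u}
\newcommand{\bt}{\tilde b}
\newcommand{\Yt}{\widetilde Y}
\newcommand{\dW}{d_{\mathrm W}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Queueing networks with a single shared server:\\
A heavy-traffic approximation with bounded error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One server visits the queues of an open network cyclically and provides gated service. For Poisson arrivals, the steady-state queue-length vector at polling instants, multiplied by $1-\rho$, is known to converge to a gamma variable times a fixed vector as the load $\rho$ tends to one. We allow renewal arrivals. We assume that the network is in steady state, that interarrival, service and switch-over times have finite moments of all orders, and that the mean total switch-over time and the variance of the work input are positive. We show that an explicit Gaussian correction to the gamma limit approximates the \emph{unscaled} vector with a Wasserstein error that remains bounded as $\rho\uparrow1$, and that this order is exact. It follows that the error in the gamma limit is $c_*\sqrt{1-\rho}+O(1-\rho)$ for the scaled vector, with $c_*$ explicit, but only $O(1-\rho)$ for each queue with a nonzero limit. We also determine the mean waiting times up to a bounded error.
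\end{abstract}

\section{Introduction}

This paper concerns a network of $N$ queues that share one server. The server attends the queues in cyclic order, applies gated service, and needs a switch-over time to move on. A customer who has been served at queue $i$ joins queue $j$ with probability $p_{i,j}$ and departs with probability $p_{i,0}$. The model is due to Sidi et al.\ \cite{sidi}. It contains polling systems, tandem queues with a moving server and feedback vacation queues, and it is used to describe multi-stage production and rework.

For Poisson arrivals, Boon, Van der Mei and Winands \cite[Theorem 1]{bmw11} give the heavy-traffic (HT) limit of the queue-length vector $X$ at polling instants: $(1-\rho)X$ converges in distribution to a gamma variable times a fixed vector $\uh$. They also give the HT limit of the mean waiting times. The underlying method \cite{quine,vdm} uses a branching structure that renewal arrivals destroy. For renewal arrivals, HT limits for polling systems without routing are studied in \cite{cpr,jennings,olsen,vdmw}, and the limits for the network are formulated as conjectures in \cite{bmw17}. These are all first-order statements. We know of no bound on the distributional error, even for Poisson arrivals without routing.

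Our contribution has two parts. Both hold for renewal arrivals, in steady state, under the moment and non-degeneracy assumptions (A1)--(A3) below. First, we prove that $X$ can be coupled with
\[
X^*=G\uh+\sqrt G\,\zeta
\]
so that $\E|X-X^*|$ stays bounded as $\rho\uparrow1$. Here $G$ is gamma distributed and of order $1/(1-\rho)$, and $\zeta$ is an independent Gaussian vector. The error $o(1/(1-\rho))$ in \cite{bmw11} is thus reduced to a bounded number of customers, and this order is exact. Sharp convergence rates for the gamma limit follow. Second, we prove that the HT formula for the mean waiting times has a bounded error. Under our assumptions this gives the gated case of the cycle-time and mean-delay limits predicted in \cite[Conjecture 3.3, Corollary 3.6]{bmw17}, with error $O(1-\rho)$. We need more moments than \cite{bmw11}. Remark~\ref{rem:moments} shows that the bound on $\E|X-X^*|$ can fail if only second moments are finite.

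We use Stein's method for steady-state distributions, as developed for queues in \cite{gurvich,bd}. Compensating the workload by residual interarrival times is an idea taken from \cite{bdm,bs}. Mixed Gaussian fluctuations around the dominant direction are known for critical branching processes \cite{an}. The particular difficulty here is that $X$ moves by order $(1-\rho)^{-1/2}$ in one cycle, which is far more than the error we aim for. We therefore apply Stein's method to a smoothed workload, and then undo the smoothing by an exact deconvolution.

Section~\ref{sec:model} specifies the model. Section~\ref{sec:ht} contains the two theorems and their proofs. Section~\ref{sec:approx} determines the accuracy of the existing approximations and treats an example.

\section{Model description}\label{sec:model}

The queues $Q_1,\dots,Q_N$, $N\ge2$, have unlimited capacity. External arrivals at $Q_i$ form a renewal process with interarrival times distributed as $\hat A_i/\rho$, where $\hat A_i>0$ has mean $1/\hat\lambda_i$. The arrival rate is $\lambda_i=\rho\hat\lambda_i$. If $Q_i$ has no external arrivals, we put $\hat\lambda_i=0$ and omit the terms that refer to this stream. A service time $B_i$ at $Q_i$ has mean $b_i>0$. The customer then moves to $Q_{J_i}$, where $\Prob(J_i=j)=p_{i,j}$ and $J_i=0$ means departure. The matrix $(p_{i,j})_{i,j\ge1}$ has spectral radius less than one.

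During a visit to $Q_i$ the server serves the customers found there at the start of the visit (the polling instant), including any who arrive at that very moment. A switch-over time $R_i\ge0$ follows. We write $R=\sum_iR_i$ and $r=\E R$. All interarrival, service and switch-over times and all routing decisions are independent.

Let $\hat\gamma_i=\hat\lambda_i+\sum_j\hat\gamma_jp_{j,i}$ and $\hat\rho_i=\hat\gamma_ib_i$. We take all $\hat\gamma_i>0$ and normalize so that $\sum_i\hat\rho_i=1$. Then $\rho$ is the load. It is the only parameter that varies, and we put $\eps=1-\rho$.

Let $\widetilde B_i$ be the total service still to be given to a customer who joins $Q_i$. Its mean satisfies $\bt_i=b_i+\sum_jp_{i,j}\bt_j$, and $\hat\lambda\cdot\bt=1$. Put $\bt_0=0$ and $v_i=\Var B_i+\Var\bt_{J_i}$. Since $\Var\widetilde B_i=v_i+\sum_jp_{i,j}\Var\widetilde B_j$, the variance of the work input is
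\begin{equation}\label{sigma}
\sigma^2:=\sum_i\hat\lambda_i\big(\Var\widetilde B_i+\hat\lambda_i^2\bt_i^2\Var\hat A_i\big)
=\sum_i\hat\gamma_iv_i+\sum_i\hat\lambda_i^3\bt_i^2\Var\hat A_i .
\end{equation}

Let $X$ be the vector of queue lengths, and $U$ the vector of residual interarrival times, at a polling instant of $Q_1$. Successive values of $(X,U)$ form a Markov chain. Except in Remark~\ref{rem:moments}, we assume the following.
\begin{itemize}
\item[(A1)] All moments of $\hat A_i$, $B_i$ and $R_i$ are finite.
\item[(A2)] $r>0$ and $\sigma^2>0$.
\item[(A3)] For the loads $\rho<1$ considered, the chain has a stationary distribution, and $(X,U)$ has this distribution.
\end{itemize}
Uniqueness is not required in (A3). For Poisson arrivals, (A3) holds \cite{sidi} and $\sigma^2=\sum_i\hat\lambda_i\E\widetilde B_i^2>0$.

We write $|\cdot|$ for the Euclidean norm and $e_k$ for the $k$th unit vector. The Wasserstein distance $\dW(V_1,V_2)$ is the supremum of $|\E h(V_1)-\E h(V_2)|$ over all $1$-Lipschitz functions $h$. It equals the infimum of $\E|V_1-V_2|$ over all couplings.

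\section{Heavy-traffic analysis}\label{sec:ht}

The parameters of the gamma limit are those of \cite{bmw11,bmw17}:
\[
\uh_i=\hat\lambda_i\sum_{j=i}^N\hat\rho_j+\sum_{j=i}^N\hat\gamma_jp_{j,i},\qquad
\delta=\uh\cdot\bt,\qquad \mu=\frac{2\delta}{\sigma^2},\qquad \alpha=r\mu .
\]
With $\mathbf p_k=(p_{k,1},\dots,p_{k,N})^\top$, the mean effect and the noise of a visit to $Q_k$ are described by
\begin{align*}
m_k&=b_k\hat\lambda+\mathbf p_k-e_k,\qquad M_k=I+m_ke_k^\top,\\
\Omega_k&=\hat\gamma_k\Big(\Var(B_k)\,\hat\lambda\hat\lambda^\top+\diag(\mathbf p_k)-\mathbf p_k\mathbf p_k^\top
+b_k\diag\big(\hat\lambda_i^3\Var\hat A_i\big)\Big).
\end{align*}
For a complete cycle we put
\[
M=M_N\cdots M_1,\qquad \Omega=\sum_{k=1}^N(M_N\cdots M_{k+1})\,\Omega_k\,(M_N\cdots M_{k+1})^\top .
\]
Finally, let $w=\bt/\delta$, $\Pi=I-\uh w^\top$ and $\Lambda=M-\uh w^\top$, and let $\Sigma$ solve the linear equation
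\begin{equation}\label{lyap}
\Sigma=\Lambda\Sigma\Lambda^\top+\Pi\Omega\Pi^\top .
\end{equation}
By Lemma~\ref{lem:M} below, its unique solution is $\Sigma=\sum_{n\ge0}\Lambda^n\Pi\Omega\Pi^\top(\Lambda^\top)^n$, and $\Sigma w=0$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). Let $G$ be gamma distributed with shape $\alpha$ and rate $\beta=\mu(1-\rho)$, let $\zeta$ be an independent centred Gaussian vector with covariance $\Sigma$, and put $X^*=G\uh+\sqrt G\,\zeta$. Then
\[
\frac14\le\liminf_{\rho\uparrow1}\dW(X,X^*)\le\limsup_{\rho\uparrow1}\dW(X,X^*)<\infty .
\]
\end{theorem}

For the proof we decompose $X=Y\uh+Z$ and define
\[
Y=w\cdot X,\qquad Z=\Pi X,\qquad s(y)=\sqrt{1+|y|},\qquad s=s(Y),\qquad \kappa=\frac{\sigma^2}{2\delta^2}.
\]
Thus $\delta Y$ is the expected amount of work given $X$. We first approximate a single cycle, then the law of $Y$, and then the joint law of $Y$ and $Z$.

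The letters $K$ and $c$ denote positive constants that do not depend on $\eps$. For random variables, $V_1=O(V_2)$ means that $|V_1|\le V_0V_2$, where $\limsup_{\eps\downarrow0}\E V_0^p<\infty$ for every $p$. By H\"older's inequality such estimates can be multiplied. All estimates are uniform over the test functions considered.

\subsection{A single cycle}

\begin{lemma}\label{lem:M}
Put $u^{(k)}=M_{k-1}\cdots M_1\uh$. Then $u^{(k)}_k=\hat\gamma_k$, $M\uh=\uh$, $w^\top M_k=w^\top$ and $w^\top\Omega w=2\kappa$. Moreover, $\|\Lambda^n\|\le Kq^n$ for some $q\in(0,1)$.
\end{lemma}

\begin{proof}
The $k$th entry of $\uh+\sum_{j<k}\hat\gamma_jm_j$ is $\hat\lambda_k+\sum_j\hat\gamma_jp_{j,k}=\hat\gamma_k$. By induction this vector is $u^{(k)}$. Since $\sum_j\hat\gamma_jm_j=0$, we get $M\uh=\uh$. The other two identities follow from $\bt\cdot m_k=0$ and \eqref{sigma}.

Choose $i$ with $\hat\lambda_i>0$. Each $M_k$ is nonnegative, fixes $e_j$ for $j\ne k$, and has positive entries at $(i,k)$ and $(i,i)$. Hence row $i$ of $M$ is positive. The stochastic matrix with $(j,l)$ entry $w_lM_{l,j}/w_j$ therefore has a positive column. Its stationary distribution is $(w_l\uh_l)_l$. By Doeblin's theorem, $\Lambda^n=M^n-\uh w^\top$ tends to zero geometrically.
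\end{proof}

The next lemma is a version of the quantile coupling of \cite{kmt}. For sums, see also \cite{bobkov}.

\begin{lemma}\label{lem:coupling}
Let $S_n$ be a sum of $n$ i.i.d.\ nonnegative variables with mean $a>0$, variance $\tau^2$ and all moments finite, and let $\nu(t)=\max\{n:S_n\le t\}$. Let $\mathbf S_n$ be multinomial with $n$ trials and fixed probabilities $\mathbf p$. For each $n\ge0$ and $t\ge0$ one can construct, using independent randomization, standard normal variables $\Nor,\Nor'$ and a centred Gaussian vector $\Nor''$ with covariance $\diag(\mathbf p)-\mathbf p\mathbf p^\top$ such that
\[
S_n-na-\tau\sqrt n\,\Nor,\qquad \nu(t)-t/a-\tau\sqrt{t/a^3}\,\Nor',\qquad \mathbf S_n-n\mathbf p-\sqrt n\,\Nor''
\]
are bounded in every $L^p$, uniformly in $n$ and $t$.
\end{lemma}

\begin{proof}
We may take $\tau>0$, and $n$ and $t$ large. Let $\Phi$ be the standard normal distribution function. By \cite[Proposition 4.5]{cfs}, bounded independent centred variables $\chi_j$ whose variances sum to one satisfy
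\[
\Big|\frac{\Prob(\sum_j\chi_j\ge x)}{1-\Phi(x)}-1\Big|\le K(1+x^3)\,g\,e^{4x^3g}\quad(x\ge0),\qquad g=\sum_j\E|\chi_j|^3e^{x|\chi_j|}.
\]
Apply this to the summands truncated at $n^{1/4}$ and standardized, and to their negatives. For $x\le K\sqrt{\log n}$ we have $g\le K/\sqrt n$. The truncation changes probabilities, means and variances by less than any power of $1/n$. Also, $\Phi'(x)/(1-\Phi(x))\ge c(1+|x|)$ for $x\ge-1$. Hence, for any fixed $L$ and $x^2\le L\log n$,
\begin{equation}\label{md}
\Phi\Big(x-K\frac{1+x^2}{\sqrt n}\Big)\le\Prob\big(S_n\le na+x\tau\sqrt n\big)\le\Phi\Big(x+K\frac{1+x^2}{\sqrt n}\Big).
\end{equation}
Represent $S_n$ as its quantile at level $\Phi(\Nor)$. By \eqref{md}, the first error in the lemma is at most $K(1+\Nor^2)$ on $\{\Nor^2\le\frac L2\log n\}$. The complement has probability at most $2n^{-L/4}$, and the $L^{2p}$ norm of the error is at most $Kn$. The Cauchy--Schwarz inequality with $L=8p$ gives the first claim.

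Next, let $z=t/a+x\tau\sqrt{t/a^3}$ and $n=\lfloor z\rfloor+1$, where $x^2\le L\log t$. Then $\Prob(\nu(t)\le z)=\Prob(S_n>t)$, and $(na-t)/(\tau\sqrt n)$ differs from $x$ by at most $K(1+x^2)/\sqrt t$. So \eqref{md} also holds for the standardized $\nu(t)$, with $t$ in place of $n$, and the same argument applies.

Finally, generate the coordinates of $\mathbf S_n$ successively as conditionally binomial variables, and apply the first claim to each. For each nontrivial coordinate the number of trials is $n'=cn+O(\sqrt n)$, so $\sqrt{n'}=\sqrt{cn}+O(1)$, in every $L^p$. This gives the expansion, with $\Nor''$ a fixed linear function of independent normal variables. Letting $n\to\infty$ identifies its covariance.
\end{proof}

Consider a cycle that starts in $(X,U)$. Let $X^{(k)}$, $U^{(k)}$ and $\F_k$ be the queue lengths, the residual times and the history at the polling instant of $Q_k$. The history includes the residual times and any randomization used so far. A prime marks values at the end of the cycle, so that $X'=X^{(N+1)}$. The visit to $Q_k$ consists of $D_k=X^{(k)}_k$ services. Together with the next switch-over it takes a time $T_k$, and $C=\sum_kT_k$ is the cycle time.

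We compensate $Y$ by setting $V=Y-\sum_iw_i\lambda_iU_i$, and we put $\Delta=V'-V$. If $n_i$ external customers arrive at $Q_i$ during the cycle, then the $n_i$ interarrival times that start at their arrivals sum to $C+U_i'-U_i$. Since $\lambda\cdot\bt=1-\eps$, it follows that
\begin{equation}\label{delta}
\delta\Delta=r-\eps C+\Mart .
\end{equation}
Here $\Mart$ is a sum of centred terms: $\bt_i(1-\lambda_iA)$ for each of these interarrival times $A$, $B_k+\bt_{J_k}-\bt_k$ for each service at $Q_k$, and $R_k-\E R_k$ for each switch-over. Reveal each term when the corresponding time interval starts. The type of the next term is then determined by what has been revealed, and the number of terms is a stopping time with finite conditional mean. Optional stopping gives
\begin{equation}\label{wald}
\E[\Mart|\F_1]=0,\qquad
\E[\Mart^2|\F_1]=\sum_i\bt_i^2\hat\lambda_i^2\Var(\hat A_i)\,\E[n_i|\F_1]+\sum_kv_k\E[D_k|\F_1]+\Var R,
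\end{equation}
and likewise $\E[n_i|\F_1]=\lambda_i\E[C+U_i'-U_i|\F_1]$.

\begin{lemma}\label{lem:cycle}
We have $U^{(k)}=O(1)$, $\eps Y=O(1)$ and $Z=O(s)$. Moreover,
\begin{equation}\label{expansion}
X^{(k)}=M_{k-1}\cdots M_1X+s\xi^{(k)}+O(1),\qquad C=\ell\cdot X+s\eta_C+O(1).
\end{equation}
Here $\ell$ is a fixed vector with $\ell\cdot\uh=1$. The variables $\xi^{(k)}$ and $\eta_C$ are centred Gaussian, are independent of $\F_1$, and have laws that do not depend on $\eps$. The covariance of $\xi:=\xi^{(N+1)}$ is $\Omega$.
\end{lemma}

\begin{proof}
\emph{One visit.} Write $V_1=O_k(V_2)$ if $\E[|V_1|^p|\F_k]\le K_pV_2^p$ for all $p\ge1$, all initial states and all $\eps\le1/2$. We apply Lemma~\ref{lem:coupling} to successive conditional laws. Each Gaussian variable obtained in this way is independent of what we have conditioned on. First,
\[
T_k=b_kD_k+\sqrt{D_k\Var B_k}\;\Nor+O_k(1),\qquad\text{so}\qquad \sqrt{T_k}=\sqrt{b_kD_k}+O_k(1).
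\]
Next, the routing counts are multinomial with $D_k$ trials. Finally, given all this, the numbers of external arrivals during $T_k$ are independent. The number at $Q_i$ is within one of $\nu_i(t_i)$, where $\nu_i$ is a renewal process with increments $\hat A_i$ and $t_i=\rho(T_k-U_i^{(k)})^+$. We have $|t_i-T_k|\le U_i^{(k)}+\eps T_k$ and $|\sqrt{t_i}-\sqrt{T_k}|\le1+|t_i-T_k|$. Adding the contributions gives
\begin{equation}\label{visit}
X^{(k+1)}=M_kX^{(k)}+\sqrt{D_k/\hat\gamma_k}\;\xi_k+O_k\big(1+|U^{(k)}|+\eps D_k\big),
\end{equation}
where $\xi_k$ is centred Gaussian with covariance $\Omega_k$ and independent of $\F_k$.

Since $t_i\le T_k$, we also have $X^{(k)}=O_1(1+Y)$. By \cite{lorden}, the $p$th moment of the overshoot of a renewal process is bounded uniformly in the level, provided that the increments have a finite moment of order $p+1$. Hence
\begin{equation}\label{resid}
U_i^{(k+1)}\le\max\{U_i-T_1-\dots-T_k,\ O_1(1)\}.
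\end{equation}
The error in \eqref{visit} is therefore $O_1(\Theta)$, where $\Theta=1+|U|+\eps Y$, and $\Delta=O_1(s+\Theta)$.

\emph{Moments.} We use the standard drift bound. If $\phi,f,g$ are finite nonnegative functions of the state with $\E[\phi(X',U')|\F_1]\le\phi-f+g$, then $\E f\le\E g$ under every stationary distribution. (Apply stationarity and Jensen's inequality to $\min\{\phi,n\}$, and then Fatou's lemma.)

From \eqref{resid}, $C\ge R$ and $\E\min\{R,1\}>0$ we get $\E[(U_i')^{p+1}|\F_1]\le U_i^{p+1}-cU_i^p+K$. So $U=O(1)$, and then $U^{(k)}=O(1)$.

Since $D_k\ge X_k$, \eqref{delta} gives $\E[\Delta|\F_1]\le K-c\eps Y$. Also $V^+\le Y\le V^+ +K|U|$. For an integer $p\ge3$ and small $\eps$, Taylor's formula and Young's inequality give
\begin{align*}
\E\big[((V')^+)^p\big|\F_1\big]-(V^+)^p
&\le KY^{p-1}-c\eps Y(V^+)^{p-1}+KY^{p-2}(s+\Theta)^2+K(s+\Theta)^p\\
&\le-c\eps Y^p+K\eps^{1-p}(1+|U|)^p .
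\end{align*}
Thus $\eps Y=O(1)$ and $\Theta=O(1)$.

Now \eqref{visit} yields $Z'=\Lambda Z+O(s)$ and $Y'=Y+O(s)$, so that $s'-s=O(1)$. Take a two-sided stationary version of the chain, indexed by cycles. Iteration gives
\[
\frac{|Z_0|}{s_0}\le\sum_{j\ge0}Kq^j\,\frac{|Z_{-j}-\Lambda Z_{-j-1}|}{s_{-j-1}}\,\big(1+|s_{-j-1}-s_0|\big).
\]
The $j$th term has $L^p$ norm at most $Kq^j(j+2)$. Hence $Z=O(s)$.

\emph{Conclusion.} By \eqref{visit} and Lemma~\ref{lem:M}, we now have $D_k=\hat\gamma_ks^2+O(s)$. So $\sqrt{D_k/\hat\gamma_k}=s+O(1)$. Substituting this in \eqref{visit} and in the expansion of $T_k$ proves \eqref{expansion}, with $\ell\cdot x=\sum_kb_k(M_{k-1}\cdots M_1x)_k$.
\end{proof}

Let $\eta=w\cdot\xi$, which has variance $2\kappa$. We shall often use the following consequences of Lemma~\ref{lem:cycle}:
\begin{equation}\label{step}
Y'=Y+s\eta+O(1),\qquad Z'=\Lambda Z+s\Pi\xi+O(1),\qquad s'=s+O(1),\qquad \eps s^2=O(1).
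\end{equation}

\subsection{The workload}

The Stein operator of $G$ is $\mathcal Af(y)=yf''(y)+(\alpha-\beta y)f'(y)$. We evaluate it at the smoothed variable
\[
\Yt=Y+s\sqrt\theta\,\eta,
\]
where $\theta$ is uniform on $(0,1)$ and independent of everything else.

\begin{lemma}\label{lem:stein}
Let $f:\R\to\R$ have a Lipschitz derivative, and a version of $f''$, such that for all $y,\bar y$,
\begin{equation}\label{class}
|f'(y)|\le\eps^{-1}+|y|,\qquad|f''(y)|\le1,\qquad
|y|\,|f''(\bar y)-f''(y)|\le(1+\eps|y|+\eps|\bar y|)\,|\bar y-y| .
\end{equation}
Then $\E[\mathcal Af(\Yt)]=O(1)$ and $\E[\eps f'(Y)Z]=O(1)$.
\end{lemma}

\begin{proof}
\emph{Expansion.} Let $\bar f$ be $f$ minus its second-order Taylor polynomial at $Y$. By \eqref{class},
\begin{equation}\label{local}
\bar f''(y)=f''(y)-f''(Y)=O(1/s),\qquad \bar f'(y)=O(1),
\end{equation}
uniformly on any interval of length $O(s)$ that contains $Y$. We have the identity
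\[
f(V')-f(V)=f'(V)\Delta+\tfrac12f''(Y)\Delta^2+\big[\bar f(V')-\bar f(V)-\bar f'(V)\Delta\big].
\]
Here $V=Y+O(1)$, $V'=Y+s\eta+O(1)$ and $\bar f'(V)=O(1/s)$. So the bracket equals $\bar f(Y+s\eta)+O(1)$. The heat equation gives
\[
\E[\bar f(Y+s\eta)|\F_1]=\kappa s^2\,\E[f''(\Yt)-f''(Y)|\F_1].
\]

\emph{Moments of $\Delta$.} Since $\kappa\alpha=r/\delta$ and $\kappa\beta=\eps/\delta$, equations \eqref{delta} and \eqref{expansion} give
\[
\E[\Delta|\F_1]=\kappa(\alpha-\beta Y)-\eps\,\ell\cdot Z/\delta+O(\eps),
\]
which is $O(1)$. By \eqref{wald} and \eqref{expansion}, $\E[\Mart^2|\F_1]=\sigma^2\,\tilde\ell\cdot X+O(1)$ for a fixed vector $\tilde\ell$. By \eqref{sigma} and Lemma~\ref{lem:M}, $\tilde\ell\cdot\uh=1$. The cross term in $\Delta^2$ is controlled by
\[
\E[\Mart(r-\eps C)|\F_1]=-\eps\E[\Mart(C-Y)|\F_1]=O(\eps s^2)=O(1).
\]
Hence $\E[\Delta^2|\F_1]=2\kappa(s^2+\tilde\ell\cdot Z)+O(1)$. Substituting all this in $\E f(V')=\E f(V)$, we obtain
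\begin{equation}\label{almost}
\kappa\E\big[(\alpha-\beta Y)f'(Y)+s^2f''(\Yt)\big]
=\delta^{-1}\ell\cdot\E[\eps f'(Y)Z]-\kappa\,\tilde\ell\cdot\E[f''(Y)Z]+O(1).
\end{equation}

\emph{The terms with $Z$.} Let $\psi$ be $\eps f'$ or $f''$. In both cases $\psi(Y)=O(1)$ and $\psi(Y')-\psi(Y)=O(1/s)$. By stationarity and \eqref{step},
\[
\E[\psi(Y)Z]=\E[\psi(Y')Z']=\E[\psi(Y)Z']+O(1)=\Lambda\E[\psi(Y)Z]+O(1).
\]
Since $I-\Lambda$ is invertible, $\E[\psi(Y)Z]=O(1)$. This proves the second claim, and shows that \eqref{almost} is $O(1)$.

Finally, by \eqref{local} and $\beta s^2=O(1)$,
\[
\mathcal Af(\Yt)-(\alpha-\beta Y)f'(Y)-s^2f''(\Yt)
=(\Yt-Y)\big[(1+\alpha-\beta Y)f''(Y)-\beta f'(Y)\big]+O(1).
\]
The first term on the right has mean zero, which proves the first claim.
\end{proof}

Take $f(y)=y/\eps$ and $f(y)=y^2/2$. Since $\E\Yt=\E Y$ and $\E\Yt^2=\E Y^2+O(1/\eps)$, we find
\begin{equation}\label{moments}
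\E Y=\frac r\eps+O(1),\quad \E Y^2=\frac{r(r+1/\mu)}{\eps^2}+O(1/\eps),\quad \E Z=O(1),\quad \E[YZ]=O(1/\eps).
\end{equation}
To remove the smoothing we need a property of the gamma distribution. Write $S=\sqrt G$.

\begin{lemma}\label{lem:gamma}
(a) If $\varphi$ is measurable and $|\varphi(x)|\le|x|$ on $\R$, then $|\E\varphi(S+t)-\E\varphi(S)|\le K|t|$ for all $t\in\R$.

(b) Let $\omega$ be a fixed finite signed measure on $\R$ with mass one, mean zero and $\int z^2|\omega|(dz)<\infty$. If $h$ is $1$-Lipschitz, then $\int\E h(G+Sz)\,\omega(dz)=\E h(G)+O(1)$.
\end{lemma}

\begin{proof}
(a) Write $\varphi(x)=x\chi(x)$ with $|\chi|\le1$. The density of $S$, multiplied by $x$, is
\[
\pi(x)=2(\beta x^2)^\alpha e^{-\beta x^2}\mathbf 1_{\{x>0\}}/\Gamma(\alpha).
\]
This function is unimodal, and its maximum does not depend on $\beta$. Therefore
\[
|\E\varphi(S+t)-\E\varphi(S)|\le|t|+\int|\pi(x-t)-\pi(x)|\,dx\le|t|\,(1+2\max\pi).
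\]
(b) Put $\psi(x)=h(x^2)$, so that $|\psi'(x)|\le2|x|$. Integrating (a) gives $|\E\psi(S+t)-\E\psi(S)-t\E\psi'(S)|\le Kt^2$. Also $|h(G+Sz)-\psi(S+z/2)|\le z^2/4$. Take $t=z/2$ and integrate with respect to $\omega$.
\end{proof}

\begin{lemma}\label{lem:Y}
$\dW(Y,G)=O(1)$.
\end{lemma}

\begin{proof}
Let $h$ be $1$-Lipschitz on $\R$. By \cite[Theorem 2.1]{dp}, the equation $\mathcal Af=h-\E h(G)$ has a solution on all of $\R$ such that $f'$ is Lipschitz, $|f'|\le1/\beta$ and $|f''|\le2\max\{1,1/\alpha\}$. The equation shows that $yf''(y)$ has local Lipschitz constant at most $K(1+\eps|y|)$. Since
\[
|y|\,|f''(\bar y)-f''(y)|\le|\bar yf''(\bar y)-yf''(y)|+|\bar y-y|\,|f''(\bar y)|,
\]
a fixed multiple of $f$ satisfies \eqref{class}. Lemma~\ref{lem:stein} thus gives $\dW(\Yt,G)=O(1)$.

The characteristic function of $\sqrt\theta\,\eta$ is $(1-e^{-\kappa t^2})/(\kappa t^2)$. Let $\omega$ be the signed measure with Fourier transform
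\[
\frac{\kappa t^2}{e^{\kappa t^2}-1}.
\]
This is an even Schwartz function that equals one at zero, so Lemma~\ref{lem:gamma}(b) applies to $\omega$. The product of the two transforms is $e^{-\kappa t^2}$. Hence the convolution of $\omega$ with the law of $\sqrt\theta\,\eta$ is exactly the law of $\eta$.

Define $\tilde h(y)=\int h(y+s(y)z)\,\omega(dz)$. This function is $K$-Lipschitz. Since $s(\Yt)=s+O(1)$, the convolution identity gives $\E\tilde h(\Yt)=\E h(Y+s\eta)+O(1)$. By stationarity and \eqref{step},
\[
\E h(Y)=\E h(Y')=\E\tilde h(\Yt)+O(1)=\E\tilde h(G)+O(1)=\E h(G)+O(1).
\]
The last step uses Lemma~\ref{lem:gamma}(b) and $|s(G)-S|\le1$.
\end{proof}

\subsection{The joint queue lengths}

We now reduce a test function of $X$ to a test function of $Y$. As is usual in averaging theory, this is done by subtracting a corrector.

\begin{lemma}\label{lem:corrector}
For each $1$-Lipschitz $h:\R^N\to\R$ there are functions $F$ and $H$ such that, for $x\in\R^N$ and $t>0$,
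\begin{equation}\label{poisson}
h(x)=F(x,t)-\E F(Mx+t\xi,t)+H(w\cdot x,t).
\end{equation}
Here $|F(x,t)|\le K|\Pi x|$, the local Lipschitz constant of $F$ at $(x,t)$ is at most $K(1+|\Pi x|/t)$, and $H$ is $K$-Lipschitz on $\R\times(0,\infty)$.
\end{lemma}

\begin{proof}
Let $\Xi_n$ be centred Gaussian with covariance $\Omega^{[n]}=\sum_{j=0}^{n-1}M^j\Omega(M^\top)^j$. By the Cayley--Hamilton theorem, the range of $\Omega^{[N]}$ is invariant under $M$. It contains the vectors $M^j\Omega w$, which converge to $2\kappa\uh$, so it contains $\uh$. Hence there is a $c>0$ such that $\Omega^{[n]}-c\,\uh\uh^\top$ is positive semidefinite for all $n\ge N$.

For $n\ge N$, the law of $y\uh+t\Xi_n$ is therefore locally Lipschitz in $(y,t)$ in total variation, with constant $K/t$. Indeed, a change of $y$ shifts an independent Gaussian component along $\uh$ whose coefficient has variance $ct^2$. A change of $t$ rescales a Gaussian vector of dimension at most $N$.

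Write $y=w\cdot x$ and $z=\Pi x$, so that $M^nx=y\uh+\Lambda^nz$. Define
\[
F_n(x,t)=\E\big[h(y\uh+t\Xi_n+\Lambda^nz)-h(y\uh+t\Xi_n)\big],\qquad F=\sum_{n\ge0}F_n .
\]
The integrand is bounded by $Kq^n|z|$ and is $Kq^n$-Lipschitz in $z$. For $n\ge N$, the total variation bound shows that $F_n$ has local Lipschitz constant at most $Kq^n|z|/t$ in $(y,t)$. The terms with $n<N$ are $K$-Lipschitz. This proves the bounds on $F$.

For independent $\xi$ and $\Xi_n$, the sum $M^n\xi+\Xi_n$ is distributed as $\Xi_{n+1}$. Hence
\[
\E F_n(Mx+t\xi,t)-\E F_n(y\uh+t\xi,t)=F_{n+1}(x,t).
\]
Sum over $n$ and use $F_0(x,t)=h(x)-h(y\uh)$. This gives \eqref{poisson} with $H(y,t)=h(y\uh)+\E F(y\uh+t\xi,t)$. Finally, for every $z\in\R^N$,
\begin{equation}\label{ray}
(y,t)\mapsto F(y\uh+tz,t)\quad\text{is $K(1+|z|)^2$-Lipschitz on $\R\times(0,\infty)$}.
\end{equation}
So $H$ is $K$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
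Let $h$ be $1$-Lipschitz. We first evaluate \eqref{poisson} at $(X,s)$. By \eqref{step}, the points $(MX+s\xi,s)$ and $(X',s')$ are at distance $O(1)$. On the segment between them, $|\Pi x|=O(s)$ and $t\ge s/(1+|s'-s|)$, so $|\Pi x|/t=O(1)$. It follows that
\[
\E F(MX+s\xi,s)=\E F(X',s')+O(1)=\E F(X,s)+O(1).
\]
Together with Lemma~\ref{lem:Y}, this gives
\begin{equation}\label{reduced}
\E h(X)=\E H(Y,s(Y))+O(1)=\E H(G,S)+O(1).
\end{equation}

Next we evaluate \eqref{poisson} at $(X^*,S)$, taking $\xi$ independent of $(G,\zeta)$. We have $w\cdot X^*=G$ and
\[
MX^*+S\xi=(G+S\eta)\uh+S\zeta',\qquad \zeta'=\Lambda\zeta+\Pi\xi .
\]
By \eqref{lyap}, $\zeta'$ has the same law as $\zeta$. Put $\varphi(x)=F(x^2\uh+|x|\zeta',|x|)$ for $x\ne0$ and $\varphi(0)=0$. Then $|\varphi(x)|\le K|\zeta'||x|$. Since $G+S\eta=(S+\eta/2)^2-\eta^2/4$, property \eqref{ray} gives
\[
F(MX^*+S\xi,S)=\varphi(S+\eta/2)+O(1).
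\]
The pair $(\eta,\zeta')$ is independent of $S$. Conditioning on it and applying Lemma~\ref{lem:gamma}(a), we get
\[
\E\varphi(S+\eta/2)=\E\varphi(S)+O(1)=\E F(X^*,S)+O(1).
\]
Thus $\E h(X^*)=\E H(G,S)+O(1)$. Comparison with \eqref{reduced} proves the upper bound.

For the lower bound, let $h(x)$ be the distance from $x_1$ to the nearest integer, so that $h(X)=0$. The characteristic function of $X_1^*=\hat\gamma_1G+S\zeta_1$ tends to zero at every nonzero argument. If $\Sigma_{1,1}>0$ this follows by conditioning on $G$, and otherwise from the gamma characteristic function. So the fractional part of $X_1^*$ is asymptotically uniform, and $\E h(X^*)\to1/4$.
\end{proof}

\subsection{Mean waiting times}

Let $W_i$ be the waiting time at $Q_i$ of an arbitrary customer, external or routed. As in \cite{bmw17}, the average work at $Q_i$ in a fluid cycle of unit length is
\[
\delta_i=\bt_i\sum_{k=1}^N\hat\rho_k\,\frac{u_i^{(k)}+u_i^{(k+1)}}2 .
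\]

\begin{theorem}\label{thm:wait}
Assume (A1)--(A3). For $i=1,\dots,N$, as $\rho\uparrow1$,
\[
\E[W_i]=\frac{w_i^{HT}}{1-\rho}+O(1),\qquad
w_i^{HT}=\Big(r+\frac{\sigma^2}{2\delta}\Big)\frac{\delta_i}{\bt_i\hat\gamma_i}.
\]
\end{theorem}

\begin{proof}
Let $L_i(t)$ be the number of customers waiting at $Q_i$. By Little's law, $\E W_i=\E\int_0^CL_i(t)\,dt\,/\,\E D_i$. By \eqref{expansion} and \eqref{moments}, $\E D_i=\hat\gamma_ir/\eps+O(1)$.

Condition on $\F_k$ and consider the integral over the period of length $T_k$. Counting the customer in service changes it by at most $T_k=O(1/\eps)$. Up to errors $O(1/\eps)$, its conditional mean then has three parts.
\begin{itemize}
\item The initial content contributes $b_kD_kX_i^{(k)}$.
\item External arrivals are independent of $T_k$, and their mean number by time $t$ is $\lambda_it+O(1)$. They contribute $\hat\lambda_ib_k^2D_k^2/2$.
\item The $j$th service completion changes the queue length by $p_{k,i}-\mathbf 1_{\{i=k\}}$ on average, and the mean time left is $b_k(D_k-j)+\E R_k$. Completions contribute $(p_{k,i}-\mathbf 1_{\{i=k\}})b_kD_k^2/2$.
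\end{itemize}
These parts sum to $\frac12b_kD_k(X^{(k)}+M_kX^{(k)})_i$. By \eqref{expansion}, $Z=O(s)$ and \eqref{moments},
\[
\E\big[X^{(k)}(X^{(k)})^\top\big]=u^{(k)}(u^{(k)})^\top\,\E Y^2+O(1/\eps).
\]
Summing over $k$ gives $\E\int_0^CL_i(t)\,dt=(\delta_i/\bt_i)\,\E Y^2+O(1/\eps)$. Now insert $\E Y^2$ from \eqref{moments} and divide by $\E D_i$.
\end{proof}

\begin{remark}[Insensitivity]
The law of $X^*$ involves only two moments of the interarrival and service times, and only the total mean $r$ of the switch-over times. Under (A1)--(A3), all other features of these distributions therefore move the law of $X$ by a bounded Wasserstein distance.
\end{remark}

\begin{remark}[Second moments do not suffice]\label{rem:moments}
We have not determined how far (A1) can be relaxed, but it cannot be replaced by finite variances. Take Poisson arrivals, finite variances, and $\Prob(B_N>x)\sim x^{-a}$ with $2<a<3$. Suppose that $\dW(X,X^*)$ is bounded along a sequence $\eps\downarrow0$. Put $x=2\beta^{-1}\log(1/\eps)$. Then $\E(G-x)^+$ is bounded, and hence so is $\E(Y-x)^+$.

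For Poisson arrivals, $\E[Y'-Y|X]=(r-\eps\E[C|X])/\delta\ge-K\eps Y$ when $\eps$ is small. Stationarity of $(Y-2x)^+$ then gives
\[
x\,\Prob(Y\le2x,\ Y'>3x)\le K\eps\,\E[Y;Y>2x]\le2K\eps\,\E(Y-x)^+=O(\eps).
\]
On the other hand, $\eps X$ has the gamma limit along the sequence. By the law of large numbers, $\Prob(Y\le2x,\ D_N\ge1/\eps)\ge c$. Given this event, some service at $Q_N$ lasts longer than $4\delta x$ with probability at least $c\eps^{-1}x^{-a}$. The external arrivals during that service are all present at the end of the cycle, and they make $Y'>3x$ with probability tending to one. So $\eps^{-2}x^{1-a}$ is bounded, which contradicts $a<3$.
\end{remark}

\section{Approximation}\label{sec:approx}

Theorem~\ref{thm:main} determines how accurate the gamma limit itself is. Let $G_0=\eps G$, which is gamma distributed with shape $\alpha$ and rate $\mu$. Let $\zeta^\perp$ be the component of $\zeta$ orthogonal to $\uh$.

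\begin{corollary}\label{cor:rates}
Assume (A1)--(A3), and let $\rho\uparrow1$.

(a) For the joint queue lengths,
\[
\dW\big((1-\rho)X,\ G_0\uh\big)=c_*\sqrt{1-\rho}+O(1-\rho),\qquad
c_*=\frac{\Gamma(\alpha+\frac12)}{\Gamma(\alpha)\sqrt\mu}\;\E|\zeta^\perp| .
\]
We have $c_*>0$ if and only if $\Sigma\ne0$. This holds whenever at least two external arrival streams are not deterministic.

(b) If $\uh_i>0$, then $\dW((1-\rho)X_i,\ \uh_iG_0)$ is of exact order $1-\rho$.

(c) For the cycle time, $\dW((1-\rho)C,\ G_0)=O(1-\rho)$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:gamma}(b), every fixed centred Gaussian variable $z$ that is independent of $G$ satisfies
\begin{equation}\label{absorb}
\dW(G+Sz,G)=O(1).
\end{equation}

(a) Using the distance to the line $\R\uh$ as test function gives $\dW(X^*,G\uh)\ge\E S\,\E|\zeta^\perp|$. Projecting $X^*$ orthogonally onto this line and using \eqref{absorb} gives the reverse inequality up to $O(1)$. Now apply Theorem~\ref{thm:main} and multiply by $\eps$. Since $w\cdot\zeta=0$ and $w\cdot\uh=1$, we have $\zeta^\perp=0$ only if $\zeta=0$. With two non-deterministic streams, $\Omega_N$, and hence $\Omega$, has rank at least two. The kernel of $\Pi$ is one-dimensional, so $\Sigma\ne0$.

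(b) The upper bound follows from Theorem~\ref{thm:main} and \eqref{absorb} with $z=\zeta_i/\uh_i$. For the lower bound, $X_i$ is an integer, whereas the fractional part of $\uh_iG$ is asymptotically uniform.

(c) For $1$-Lipschitz $h$, the function $x\mapsto\E h(\ell\cdot x+s(w\cdot x)\eta_C)$ is $K$-Lipschitz. By \eqref{expansion} and Theorem~\ref{thm:main}, $\E h(C)=\E h(G+S(\ell\cdot\zeta+\eta_C))+O(1)$, with $\eta_C$ independent of $(G,\zeta)$. Now use \eqref{absorb}.
\end{proof}

For the mean waiting times, \cite{bmw11} proposes the interpolation
\[
W_i^{\mathit{approx}}=\frac{w_i^{LT}+(w_i^{HT}-w_i^{LT})\rho}{1-\rho}=\frac{w_i^{HT}}{1-\rho}+w_i^{LT}-w_i^{HT},
\]
where the constant $w_i^{LT}$ is the light-traffic value. By Theorem~\ref{thm:wait}, under (A1)--(A3) its absolute error remains bounded as $\rho\uparrow1$, whatever constant is used for $w_i^{LT}$. This is mainly of interest for renewal arrivals, since for Poisson arrivals the means can be computed exactly \cite{sidi}.

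As an illustration we take the network of Katayama \cite{katayama}, with the parameters used in \cite{bmw11}. Poisson streams with $\hat\lambda_1=1/66$ and $\hat\lambda_2=10/66$ feed $Q_1$ and $Q_2$. Every customer then passes through $Q_3$ and leaves. The service times are the constants $1,1,5$, and the switch-over times are the constants $0,2,2$. We find
\[
\uh=\frac{(66,\,650,\,0)^\top}{4356},\qquad \sigma^2=6,\qquad \alpha\approx1.315,\qquad \mu\approx0.329,
\]
and $\zeta=z\,(1,-1,0)^\top$, where $z$ is centred Gaussian with standard deviation about $0.117$. This gives $c_*\approx0.19$. The gamma approximation of the unscaled vector is thus off by about $0.19/\sqrt{1-\rho}+O(1)$ customers, and the Gaussian term removes the divergent part of this error. The interpolation errors tabulated in \cite[Table 1]{bmw11} for this network stay below $0.75$ while the mean waiting times grow to about $400$, in agreement with Theorem~\ref{thm:wait}.

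\end{document}
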